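\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sW}{\mathcal W}
\newcommand{\sM}{\mathcal M}
\newcommand{\sN}{\mathcal N}
\newcommand{\hg}{\hat\gamma}
\allowdisplaybreaks

\title{A Square Root Law for Misleading Posterior Probabilities in
Gaussian Variable Selection with Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong model selection consistency justifies posterior model
probabilities only when wrong models are well separated from the truth.
We drop this requirement and ask how often the posterior is both
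decisive and wrong. In the spike and slab linear model with Gaussian
errors of known variance, consider the window of all models whose
posterior probability exceeds $\varepsilon$ times the largest one. Say
that the posterior mode overfits if its log-likelihood advantage over
the true model, net of the ridge penalty, is at least
$\log(1/\varepsilon)$ plus twice its number of false variables. We prove
that the probability that the window has at most $K$ members and the
mode overfits is at most $44K\sqrt{\varepsilon}$, for every sample size,
number of predictors, design and coefficient vector. Hence, under a mild
sparsity penalty, the probability that some wrong model at least as
large as the true one receives posterior probability $1-\alpha$ or more
is at most $C\sqrt\alpha$. Here $C$ depends only on bounds for the
number of important variables missed, the collinearity of the selected
columns and the shrinkage of the true model. The square root cannot be
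improved. We also obtain a confidence set of models valid for every
design, an estimation bound for short windows with no multiplicity term
unless the mode is smaller than the true model, and a version of the law
for unknown variance when the sample size is large relative to the model
size times the logarithm of the number of predictors. All results
concern the exact window.
\end{abstract}

\section{Introduction}

In a genome-wide association study each causal marker is surrounded by
markers that are almost copies of it. The data may show clearly that a
region matters and still leave doubt about which marker is responsible.
Bayesian variable selection is attractive here because it expresses this
doubt through posterior model probabilities. When the posterior settles
on one model, or on a few, these are passed on for experimental
validation. It is therefore important to know how often such a verdict
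is wrong.

Spike and slab priors go back to Mitchell and Beauchamp (1988) and
George and McCulloch (1993). Li, Dutta and Roy (2020) made them
practical for very large designs with their SVEN algorithm. SVEN keeps
the models whose posterior probability exceeds $e^{-16}$ times that of
the best model found, a form of the Occam's window of Madigan and
Raftery (1994), and bases its inference on this list. For a maize data
set with over half a million markers, they found pairs of markers that
replace one another in the best models. Credible sets in genetic fine
mapping (Wang et al., 2020) serve a similar purpose, and their coverage
has been examined by simulation (Hutchinson, Watson and Wallace, 2020).

The frequentist support for these methods is strong model selection
consistency, which states that the posterior probability of the true
model tends to one (Johnson and Rossell, 2012; Narisetty and He, 2014;
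Castillo, Schmidt-Hieber and van der Vaart, 2015; Yang, Wainwright and
Jordan, 2016; Li et al., 2020). With $p$ predictors, these results need
every small model that misses an important variable to lie at squared
distance at least of order $\log p$ from the true mean. Rossell (2022)
bounds selection errors by expected posterior probabilities, which are
then controlled under conditions of the same kind. Such conditions
involve the unknown coefficients and exclude close proxies. They give no
meaning to an \emph{observed} posterior probability of $0.9999$ when the
design is arbitrary.

For one simple alternative there is a classical answer. A likelihood
ratio of $1/\varepsilon$ against the truth occurs with probability at
most $\varepsilon$ (see Royall, 2000). For $N$ alternatives the union
bound gives $N\varepsilon$, and for general likelihoods the factor $N$
is needed. Indeed, if the truth is uniform on $N$ points and the
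alternatives are the $N$ point masses, then some wrong hypothesis always
beats all its rivals by a factor of at least $N$ (cf.\ Birnbaum, 1969).
In variable selection $N$ is of order $p^k$ for models of size $k$.

We show that in the Gaussian linear model the factor $N$ disappears, at
the price of replacing $\varepsilon$ by $\sqrt\varepsilon$. It is enough
to count the models inside the window. The reason is that a model which
beats the truth by luck, as the best of many, usually has close rivals.
We prove that no correlation pattern can make such a winner stand alone
more than rarely. For known variance the basic inequality needs no
condition on the design, the signal or the dimension. It implies that
decisive posterior support for a wrong model, no smaller than the true
one and not nearly collinear, is a rare event, with a constant that is
exponential in the number of important variables replaced. An example
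with one important variable shows that the rate is exact. In that
example a wrong variable receives posterior probability at least $0.99$
in $6.4\%$ of samples, in the limit.

The closest earlier ideas come from inference after selection.
Simultaneous methods (Berk et al., 2013) pay for every candidate model.
Conditional methods (Lee et al., 2016; Tibshirani et al., 2016) and rank
verification (Hung and Fithian, 2019) show that the gap between a winner
and its runner-up can replace a multiplicity correction, and our proof
borrows this idea. They construct special tests from the selection event
or from symmetry, and do not bound the error of the posterior odds
themselves. Zrnic and Fithian (2024) correct only for near-winners, but
define these through a simultaneous quantile that grows with the number
of candidates. Confidence sets of models have been built by testing
against an encompassing model of dimension below the sample size
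(Ferrari and Yang, 2015; Cox and Battey, 2017; Lewis and Battey, 2023).
We know of no earlier bound on misleading posterior model probabilities
that is free of both $p$ and a separation condition.

Section \ref{sec:main} describes the model and states the square root
law. Section \ref{sec:inference} gives a confidence set and an
estimation bound. Section \ref{sec:sharp} presents a least favorable
design, and Section \ref{sec:conclusion} discusses limitations. The
proofs are in the supplement, whose sections carry the prefix `S'.

\section{Posterior windows under arbitrary designs}\label{sec:main}

\subsection{Model description}

Let $X$ be a fixed $n\times p$ matrix, $p\ge2$, with centered columns of
squared norm $n$. A model $\gamma$ is a subset of $\{1,\ldots,p\}$. We
write $X_\gamma$ for its submatrix and $P_\gamma$ for the projection
onto the column space of $X_\gamma$. The hierarchy of Li et al.\ (2020)
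is
\begin{align*}
y\mid\beta_0,\beta,\sigma^2,\gamma
 &\sim\sN_n(\beta_01_n+X_\gamma\beta_\gamma,\sigma^2I), &
\beta_\gamma\mid\beta_0,\sigma^2,\gamma&\sim\sN(0,\sigma^2\lambda^{-1}I),\\
f(\beta_0,\sigma^2)&\propto1/\sigma^2, &
f(\gamma)&=w^{|\gamma|}(1-w)^{p-|\gamma|},
\end{align*}
with non-random $\lambda>0$ and $0<w<1$. Put $\tilde y=y-\bar y1_n$,
$A_\gamma=X_\gamma^\top X_\gamma+\lambda I$ and
$\tilde\beta_\gamma=A_\gamma^{-1}X_\gamma^\top\tilde y$. The ridge and
least squares residual sums of squares are
\[
R_\gamma=\min_\beta\{\|\tilde y-X_\gamma\beta\|^2+\lambda\|\beta\|^2\},
\qquad R_\gamma^*=\|(I-P_\gamma)\tilde y\|^2 .
\]
For known and for unknown variance, respectively, the posterior is
\begin{align}
\log f(\gamma\mid y,\sigma^2)
 &=\text{const}-R_\gamma/(2\sigma^2)-\pen(\gamma),\label{eq:known}\\
\log f(\gamma\mid y)
 &=\text{const}-\tfrac12(n-1)\log R_\gamma-\pen(\gamma),\label{eq:unknown}
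\end{align}
where
\[
\pen(\gamma)=L|\gamma|+\tfrac12\log\psi_\gamma,\qquad
L=\log\frac{1-w}{w}+\frac12\log\Big(1+\frac n\lambda\Big),\qquad
\psi_\gamma=\frac{\det A_\gamma}{(n+\lambda)^{|\gamma|}} .
\]
By Hadamard's inequality $0<\psi_\gamma\le1$. This number measures
collinearity within $\gamma$, and it equals one for a single variable.

For either posterior $f$, let $\hg$ be a mode. The \emph{window} of
width $\tau>0$ is
\[
\sW_\tau=\{\gamma:f(\gamma\mid\cdot)>e^{-\tau}f(\hg\mid\cdot)\}.
\]
Thus $\varepsilon=e^{-\tau}$, and SVEN uses $\tau=16$. For an integer
$K\ge1$ let $c_K=K(1-1/K)^{-(K-1)}$, so that $c_1=1$ and $c_K\le eK$.

\subsection{The square root law}

We use two conditions. The second is needed only where stated.

\medskip
\noindent\textbf{A1.} \emph{$y=\beta_01_n+X_t\beta_t+\epsilon$ with
$\epsilon\sim\sN_n(0,\sigma^2I)$, for a fixed model $t$ and fixed
coefficients.}

\smallskip
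\noindent\textbf{A2.} \emph{$L\ge2$.}
\medskip

Condition A1 does not restrict the size of $t$, its coefficients or the
design. Condition A2 holds whenever $w\le0.1$. All probabilities below
are sampling probabilities under A1.

\begin{theorem}\label{thm:main}
Assume A1, and let $\hg$ and $\sW_\tau$ be computed from
\eqref{eq:known}. For all $\tau>0$, $K\ge1$ and $b\ge0$,
\[
P\left\{|\sW_\tau|\le K,\ \
\frac{R_t^*-R_{\hg}}{2\sigma^2}\ge\tau+2|\hg\setminus t|+b\right\}
\le c_K\,(1+15e^{-b/4})\,e^{-\tau/2}.
\]
The right side is at most $44Ke^{-\tau/2}$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pfmain}.
\end{proof}

The threshold $\tau+2|\hg\setminus t|$ has the order that would be
appropriate for testing $t$ against one model chosen before seeing the
data. A union bound over models would add a term of order
$|\hg|\log p$.

To pass from the fit of $t$ to its posterior probability, define
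\[
B_t=\frac\lambda2\left(\tr A_t^{-1}+\frac{\|\beta_t\|^2}{\sigma^2}\right),
\qquad
\sM(q,d)=\{\gamma:|\gamma|\ge|t|,\ |t\setminus\gamma|\le q,\
\psi_\gamma\ge d\,\psi_t\}.
\]
The quantity $B_t$ measures how much the slab shrinks the true model. It
is bounded when $|t|$ and $\lambda\|\beta_t\|^2/\sigma^2$ are bounded.
In $\sM(q,d)$, the second restriction is void for $q=|t|$, and the third
follows from the checkable condition $\psi_\gamma\ge d$.

\begin{corollary}\label{cor:main}
Assume A1 and A2 and use \eqref{eq:known}. Let $q\ge0$, $0<d\le1$ and
$C=16\,d^{-1/4}e^{q+B_t}$. Then for all $\tau>0$ and $K\ge1$,
\[
P\{t\notin\sW_\tau,\ |\sW_\tau|\le K,\ \hg\in\sM(q,d)\}\le C\,c_K\,e^{-\tau/2}.
\]
In particular, for $0<\alpha<1/2$,
\[
P\big\{f(\gamma\mid y,\sigma^2)\ge1-\alpha\text{ for some }
\gamma\in\sM(q,d)\setminus\{t\}\big\}\le C\sqrt{\frac{\alpha}{1-\alpha}}.
\]
\end{corollary}
\begin{proof}
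See Section \ref{sec:pfmain}.
\end{proof}

For example, suppose there is one important variable and $\tau=16$. The
probability that the window consists of a single wrong variable is at
most $0.015e^{B_t}$, however many proxies there are and however they are
correlated.

\begin{remark}
Models smaller than $t$ cannot be covered by Corollary \ref{cor:main}.
If $X_3$ is proportional to $X_1+X_2$, then data from $t=\{1,2\}$ with
equal coefficients have the same law as data from $\{3\}$. A method that
is decisive and right in the second case is decisive and wrong in the
first. Theorem \ref{thm:main} has no such restriction.
\end{remark}

\begin{remark}\label{rem:exact}
The bounds are for the joint event that the window is short and
misleading. They are not conditional on the window being short. The same
proofs apply when the posterior is restricted to a family of models that
contains $t$ and is fixed in advance. They do not apply to a list from
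which a stochastic search has omitted members of the window.
\end{remark}

\subsection{Unknown variance}

For the posterior \eqref{eq:unknown}, which SVEN explores, we need
enough observations to estimate $\sigma^2$. This is the only place where
a condition involves $p$.

\begin{theorem}\label{thm:unknown}
Assume A1 and A2, and let $\hg$ and $\sW_\tau$ be computed from
\eqref{eq:unknown}. Let $k\ge\max(|t|,1)$, $0<d\le1$ and
$T=\tau+\frac12\log(1/d)$. If $n-1\ge12T(T^2+k\log p)$, then for all
$K\ge1$,
\[
P\{t\notin\sW_\tau,\ |\sW_\tau|\le K,\ |\hg|=k,\ \psi_{\hg}\ge d\}
\le30\,d^{-1/4}e^{k+B_t/2}\,c_K\,e^{-\tau/2}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pfunknown}.
\end{proof}

This gives a counterpart of strong consistency that needs no separation.
Assume A1, A2, $\log p=o(n)$ and $B_t=O(1)$, and fix $k$ and $d$. For
any designs and any $\alpha_n\to0$,
\[
P\{f(\gamma\mid y)\ge1-\alpha_n\text{ for some }\gamma\ne t
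\text{ with }|t|\le|\gamma|\le k,\ \psi_\gamma\ge d\}\to0 .
\]
To see this, apply Theorem \ref{thm:unknown} with $K=1$ and fixed $\tau$
to each size up to $k$, and then let $\tau\to\infty$. So the posterior
may fail to concentrate, but it cannot concentrate on a wrong model of
this kind, even one that varies with the data.

\section{Inference from a short window}\label{sec:inference}

In this section $\sigma^2$ is known and we use \eqref{eq:known}.

\subsection{A confidence set of models}

A window of fixed width need not cover $t$, as Section \ref{sec:sharp}
shows. Theorem \ref{thm:main} lets the data choose the width. For
$0<\alpha<1$ put
\[
\tau_i=2\log\{44\cdot2^i(i+1)(i+2)/\alpha\},\qquad i=0,1,\ldots,
\]
and let $\hat\tau$ be the first $\tau_i$ with $|\sW_{\tau_i}|\le2^i$. It
exists because there are finitely many models. Define
\[
\mathcal C_\alpha=\big\{\gamma:R_\gamma^*-R_{\hg}
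<2\sigma^2(\hat\tau+2|\hg\setminus\gamma|)\big\}.
\]

\begin{corollary}
Under A1 alone, $P(t\in\mathcal C_\alpha)\ge1-\alpha$.
\end{corollary}
\begin{proof}
If $t\notin\mathcal C_\alpha$, then for some $i$ the event in Theorem
\ref{thm:main} occurs with $\tau=\tau_i$, $K=2^i$ and $b=0$. The total
probability is at most $\sum_{i\ge0}\alpha/\{(i+1)(i+2)\}=\alpha$.
\end{proof}

Whenever the posterior probability of $\hg$ tends to one, we have
$\hat\tau=2\log(88/\alpha)$ with probability tending to one. The
critical value then does not grow with $p$.

\subsection{Estimation error}

The minimax rate for estimating $X_t\beta_t$ in squared norm is
$\sigma^2|t|\log(p/|t|)$ for well-conditioned designs (Raskutti,
Wainwright and Yu, 2011). The next result shows that a short window is
rarely accompanied by the logarithmic factor.

\begin{theorem}\label{thm:est}
Assume A1, and put
$r_\tau=\max\big[512(\tau+|\hg|+1),\ 4\{B_t+\pen(t)-\pen(\hg)\}\big]$.
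For all $\tau>0$ and $K\ge1$,
\[
P\big\{|\sW_\tau|\le K,\ \
\|X_{\hg}\tilde\beta_{\hg}-X_t\beta_t\|^2\ge\sigma^2r_\tau\big\}
\le40\,c_K\,e^{-\tau/7}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pfest}.
\end{proof}

Note that $\pen(t)-\pen(\hg)\le L(|t|-|\hg|)+\frac12\log(1/\psi_{\hg})$.
Thus a positive penalty $L$, typically of order $\log p$, is paid only
when the mode has fewer variables than the true model. We have not tried
to optimize the constants.

\section{A least favorable design}\label{sec:sharp}

Let $n=p+1$ and let $e_1,\ldots,e_p$ be an orthonormal basis of the
centered vectors. Put $a=\Phi^{-1}(1-1/p)$, $r=2a-1$ and
$\zeta=r/\sqrt n$. For large $p$ define
\begin{equation}\label{eq:design}
X_1=\sqrt n\,e_1,\qquad
X_j=\sqrt n\big(\sqrt{1-\zeta^2}\,e_1+\zeta e_j\big),\quad2\le j\le p .
\end{equation}
Take $t=\{1\}$, $\beta_1=\sigma=1$, $w=1/p$ and $\lambda=p^{-8}$. These
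hyperparameters satisfy condition C2 of Li et al.\ (2020). The span of
each proxy lies at squared distance $r^2\approx8\log p$ from the true
mean, whereas their condition C4 asks for a larger order than $\log p$.

\begin{theorem}\label{thm:sharp}
For the design \eqref{eq:design} and the posterior \eqref{eq:known}, fix
$\tau>0$, $K\ge1$ and $0<\alpha<1/2$, and let $p\to\infty$. Then
$P(|\hg|=1,\ t\notin\sW_\tau)\to1$ and $R_t^*-R_{\hg}\to\infty$ in
probability. Moreover,
\[
P(|\sW_\tau|\le K)\to1-(1-e^{-\tau/2})^K,\qquad
P\{f(\hg\mid y,\sigma^2)\ge1-\alpha\}\to
\frac2\pi\sqrt{\frac\alpha{1-\alpha}} .
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pfsharp}.
\end{proof}

Here $q=d=1$ and $B_t\to0$. Hence the order $Ke^{-\tau/2}$, for
$K\le e^{\tau/2}$, and the order $\sqrt\alpha$ in Corollary
\ref{cor:main} cannot be improved. For $K=1$ the constant is also exact
in the following sense. For every $\tau>0$, the supremum over all
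problems of the probability in Theorem \ref{thm:main} tends to
$e^{-\tau/2}$ as $b\to\infty$.

\section{Conclusion}\label{sec:conclusion}

In the Gaussian linear model, large posterior odds keep a frequentist
meaning without the separation conditions of consistency theory. For
wrong models that are no smaller than the true one, and up to the
constant in Corollary \ref{cor:main}, odds of $1/\varepsilon$ over all
rivals arise with probability $\sqrt\varepsilon$ in the worst case. The
relevant multiplicity is the observed length of the window.

Several questions remain. Finding the exact window can be expensive, and
it would be useful to know when the list returned by SVEN is complete.
Our constants are informative only for very large odds. We also do not
know the best coefficient of $|\hg\setminus t|$ in Theorem
\ref{thm:main}. Finally, the example of point masses shows that some
structure in the likelihood is needed, and it is open whether a similar
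law holds for generalized linear models.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid
post-selection inference. \emph{Ann. Statist.} 41.

Birnbaum, A. (1969). Concepts of statistical evidence. In
\emph{Philosophy, Science, and Method}. St.\ Martin's Press.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian
linear regression with sparse priors. \emph{Ann. Statist.} 43.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling
in computational geometry, II. \emph{Discrete Comput. Geom.} 4.

Cox, D. R. and Battey, H. S. (2017). Large numbers of explanatory
variables, a semi-descriptive analysis. \emph{Proc. Natl. Acad. Sci.} 114.

Derrida, B. (1981). Random-energy model: an exactly solvable model of
disordered systems. \emph{Phys. Rev. B} 24.

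Ferrari, D. and Yang, Y. (2015). Confidence sets for model selection by
F-testing. \emph{Statist. Sinica} 25.

George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs
sampling. \emph{J. Amer. Statist. Assoc.} 88.

Hung, K. and Fithian, W. (2019). Rank verification for exponential
families. \emph{Ann. Statist.} 47.

Hutchinson, A., Watson, H. and Wallace, C. (2020). Improving the
coverage of credible sets in Bayesian genetic fine-mapping. \emph{PLoS
Comput. Biol.} 16.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in
high-dimensional settings. \emph{J. Amer. Statist. Assoc.} 107.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic
functional by model selection. \emph{Ann. Statist.} 28.

Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes
and Related Properties of Random Sequences and Processes}. Springer.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact
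post-selection inference, with application to the lasso. \emph{Ann.
Statist.} 44.

Lewis, R. M. and Battey, H. S. (2023). Cox reduction and confidence sets
of models: a theoretical elucidation. arXiv:2302.12627.

Li, D., Dutta, S. and Roy, V. (2020). Model based screening embedded
Bayesian variable selection for ultra-high dimensional settings.
arXiv:2006.07561.

Madigan, D. and Raftery, A. E. (1994). Model selection and accounting
for model uncertainty in graphical models using Occam's window.
\emph{J. Amer. Statist. Assoc.} 89.

Mitchell, T. J. and Beauchamp, J. J. (1988). Bayesian variable selection
in linear regression. \emph{J. Amer. Statist. Assoc.} 83.

Narisetty, N. N. and He, X. (2014). Bayesian variable selection with
shrinking and diffusing priors. \emph{Ann. Statist.} 42.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet
distribution derived from a stable subordinator. \emph{Ann. Probab.} 25.

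Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of
estimation for high-dimensional linear regression over $\ell_q$-balls.
\emph{IEEE Trans. Inform. Theory} 57.

Rossell, D. (2022). Concentration of posterior model probabilities and
normalized $L_0$ criteria. \emph{Bayesian Anal.} 17.

Royall, R. (2000). On the probability of observing misleading
statistical evidence. \emph{J. Amer. Statist. Assoc.} 95.

Tibshirani, R. J., Taylor, J., Lockhart, R. and Tibshirani, R. (2016).
Exact post-selection inference for sequential regression procedures.
\emph{J. Amer. Statist. Assoc.} 111.

Wang, G., Sarkar, A., Carbonetto, P. and Stephens, M. (2020). A simple
new approach to variable selection in regression, with application to
genetic fine mapping. \emph{J. R. Stat. Soc. B} 82.

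Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the
computational complexity of high-dimensional Bayesian variable
selection. \emph{Ann. Statist.} 44.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference.
\emph{Ann. Statist.} 52.
\par\endgroup

\newpage
\begin{center}\textbf{\large Supplement}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminary results}

Let $\xi$ be a standard Gaussian vector in a Euclidean space. A function
$\Lambda$ on that space is a \emph{gain of order $k$} if it is convex
and continuously differentiable, $\Lambda(z)\le\|z\|^2/2$ for all $z$,
and $\nabla\Lambda$ takes values in an affine subspace of dimension at
most $k$. A gain then satisfies $\Lambda(\xi)=\Lambda(P_U\xi)$ for a
linear subspace $U$ of dimension $m$, $1\le m\le k+1$, that contains all
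its gradients.

The plan is as follows. The log posterior of each model is a gain plus a
constant, so the event that all its rivals stay below a level $h$ is
convex. Lemma \ref{lem:decay} shows that on such an event the density of
a gain decays at exponential rate $1/2$, with a controlled loss when the
event is rare. This compares winning by a margin $\tau$ with barely
winning, and the latter events are disjoint for different models.

We use the theorem of Pr\'ekopa (1973) that integrating a log-concave
function over some of its variables gives a log-concave function of the
others.

\begin{lemma}\label{lem:gain}
If $\Lambda$ is a gain of order $k$ and $\theta=\nabla\Lambda(z)$, then
\begin{equation}\label{eq:grad}
\Lambda(z)\le z^\top\theta-\|\theta\|^2/2 .
\end{equation}
Moreover $\E e^{\kappa\Lambda(\xi)}\le(1-\kappa)^{-k/2}$ for
$0<\kappa<1$.
\end{lemma}
\begin{proof}
By convexity,
$\|\theta\|^2/2\ge\Lambda(\theta)\ge\Lambda(z)+\theta^\top(\theta-z)$,
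which is \eqref{eq:grad}. Write the affine subspace as $\theta_0+U_0$
with $\theta_0\perp U_0$. Maximizing the right side of \eqref{eq:grad}
over it gives
\[
\Lambda(\xi)\le\tfrac12\|P_{U_0}\xi\|^2
+\big(\xi^\top\theta_0-\tfrac12\|\theta_0\|^2\big).
\]
The two terms are independent. Their moment generating functions at
$\kappa$ are at most $(1-\kappa)^{-k/2}$ and $1$.
\end{proof}

\begin{lemma}\label{lem:V}
Let $B$ be closed and convex with $P(\xi\in B)=e^{-v}>0$, and let $U$ be
a subspace of dimension $m\ge1$. There are $V:U\to[0,\infty]$ and
$z_0\in U$ such that
\begin{enumerate}
\item[(i)] $P(P_U\xi\in S,\ \xi\in B)=(2\pi)^{-m/2}\int_Se^{-V(z)}dz$
for Borel sets $S\subset U$;
\item[(ii)] $V(z)\ge\|z\|^2/2$ for all $z$, and $V(z_0)\le v$;
\item[(iii)] for each unit vector $e\in U$, the function
$\rho\mapsto V(z_0+\rho e)-\rho^2/2$ is convex and nondecreasing on
$[0,\infty)$.
\end{enumerate}
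\end{lemma}
\begin{proof}
Put $V(z)=\|z\|^2/2-\log P\{z+(I-P_U)\xi\in B\}$. This gives (i) and the
first part of (ii). The probability is log-concave in $z$, and it is
upper semicontinuous because $B$ is closed. Hence $V$ has a minimizer
$z_0$, and strong convexity gives $V(z)\ge V(z_0)+\|z-z_0\|^2/2$.
Inserting this in (i) with $S=U$ gives $e^{-v}\le e^{-V(z_0)}$. The
function in (iii) is convex and is smallest at $\rho=0$, so it is
nondecreasing.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\Lambda$ be a gain of order $k$, let $B$ be closed and convex, and
put $G(a)=P\{\Lambda(\xi)\le a,\ \xi\in B\}$. Suppose $b\ge0$,
$a_0\ge2k+b$ and $G(a_0)>0$. Then for $x\ge0$ and $\eta>0$,
\[
G(a_0+x+\eta)-G(a_0+x)\le
e^{-x/2}\left\{1+e^{-3b/10}\frac{P(\xi\in B)^{2/5}}{G(a_0)}\right\}
\{G(a_0+\eta)-G(a_0)\}.
\]
\end{lemma}
\begin{proof}
The set $\{(z,a):\Lambda(z)\le a,\ z\in B\}$ is convex, so $G$ is
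log-concave. It is also right-continuous, and therefore absolutely
continuous on $[a_0,\infty)$. On $(a_0,\infty)$ its right derivative $g$
is right-continuous and $g/G$ is nonincreasing. With
$e^{-v}=P(\xi\in B)$, this gives
\begin{equation}\label{eq:crude}
g(a')\le g(a)\,e^{-v}/G(a_0),\qquad a_0<a\le a'.
\end{equation}

Put $u=v+k$, and for $a>0$ define the nondecreasing function
\[
H(a)=\begin{cases}0,&a\le u,\\ \sqrt{u(a-u)}/a,&u<a<2u,\\ 1/2,&a\ge2u.
\end{cases}
\]
We claim that
\begin{equation}\label{eq:fine}
g(a')\le g(a)\exp\Big(-\int_a^{a'}H\Big),\qquad a>a_0,\quad u\le a\le a'.
\end{equation}

Apply Lemma \ref{lem:V} with the subspace $U$ of $\Lambda$. For a unit
vector $e\in U$, write $\Lambda_e(\rho)$ and $V_e(\rho)$ for the values
at $z=z_0+\rho e$. We have $\Lambda_e(0)\le\|z_0\|^2/2\le v\le u$. By
convexity, a ray on which $\Lambda_e$ ever exceeds $u$ meets each level
$a>u$ at exactly one point $\rho=\rho_e(a)$, and
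$\Lambda_e'(\rho_e(a))$ is positive and nondecreasing in $a$. In polar
coordinates about $z_0$, a density of $G$ on $(u,\infty)$ is
\begin{equation}\label{eq:polar}
(2\pi)^{-m/2}\int\frac{\rho^{m-1}e^{-V_e(\rho)}}{\Lambda_e'(\rho)}
\bigg|_{\rho=\rho_e(a)}de ,
\end{equation}
where the integral runs over these rays.

Fix such a ray and a point $z=z_0+\rho e$ with $a=\Lambda(z)>u$ at which
$V_e$ is finite and differentiable. Parts (iii) and (ii) of Lemma
\ref{lem:V} give
\[
\rho V_e'(\rho)\ge V_e(\rho)-V_e(0)+\rho^2/2\ge\|z\|^2/2-v+\rho^2/2 .
\]
Let $\theta=\nabla\Lambda(z)$ and $\kappa=\max(u/a,1/2)$, so that
$\kappa a\ge u$ and $\kappa(1-\kappa)=H(a)^2$. From
$\|z-\kappa\theta\|^2\ge0$ and \eqref{eq:grad},
\[
\|z\|^2/2\ge\kappa z^\top\theta-\kappa^2\|\theta\|^2/2
\ge u+H(a)^2\|\theta\|^2/2 .
\]
Since $u-v=k\ge m-1$, these two displays imply
\[
\rho V_e'(\rho)-(m-1)\ge\tfrac12H(a)^2\|\theta\|^2+\tfrac12\rho^2
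\ge\rho H(a)\|\theta\|\ge\rho H(a)\Lambda_e'(\rho).
\]
Hence $\rho^{m-1}e^{-V_e(\rho)}\exp(\int_u^aH)$ is nonincreasing along
the ray. This remains true where $V_e=\infty$, because $V_e$ then stays
infinite. The denominator in \eqref{eq:polar} is nondecreasing, so
\eqref{eq:polar} multiplied by $\exp(\int_u^aH)$ is nonincreasing in
$a$. Beyond $\max(a_0,u)$ the density \eqref{eq:polar} agrees with $g$
almost everywhere, and $g$ is right-continuous. This proves
\eqref{eq:fine}.

Now let $a>a_0$. If $a\ge2u$, then \eqref{eq:fine} gives
$g(a+x)\le e^{-x/2}g(a)$. If $a<2u$, use \eqref{eq:crude} on the part of
$[a,a+x]$ below $u$ and \eqref{eq:fine} on the rest. As
$e^{-v}\ge G(a_0)$, we get
\[
g(a+x)\le g(a)\,\frac{e^{-v}}{G(a_0)}\,e^{-x/2+\Psi(a)},\qquad
\Psi(a)=\int_a^{2u}\big(\tfrac12-H\big).
\]
The function $\Psi$ is convex on $[0,2u]$ with $\Psi(2u)=0$. Also
$\Psi(0)=(\pi/2-1)u\le3u/5$, because
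$\int_1^2s^{-1}\sqrt{s-1}\,ds=2-\pi/2$. Therefore
$\Psi(a)\le\frac35(u-a/2)\le\frac35(v-b/2)$. In both cases,
\[
g(a+x)\le e^{-x/2}\{1+e^{-3b/10}e^{-2v/5}/G(a_0)\}\,g(a).
\]
Integrate over $a\in(a_0,a_0+\eta)$.
\end{proof}

Next let $(\ell_j)_{j\in I}$ be finitely many convex functions of $\xi$,
and let $\tau>0$. Call $j$ a \emph{$(K,\tau)$-leader} if
$\ell_i>\ell_j-\tau$ for at most $K$ indices $i\in I$, counting $j$
itself. There is at most one $(1,\tau)$-leader. For a nonempty
$J\subset I$ and $j\in J$, put
\[
F(h)=P\big(\max_{i\in J}\ell_i\le h\big),\qquad
B_{j,h}=\{\ell_i\le h\text{ for all }i\in J\setminus\{j\}\}.
\]
The set $B_{j,h}$ is closed and convex. The events
$B_{j,h}\cap\{\ell_j>h\}$ are disjoint, so
\begin{equation}\label{eq:disjoint}
\sum_{j\in J}P(h<\ell_j\le h',\ B_{j,h})\le F(h')-F(h),\qquad h<h'.
\end{equation}
The loss in Lemma \ref{lem:decay} is large at levels where $F$ is tiny.
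The next lemma removes these levels by discarding a few indices.

\begin{lemma}\label{lem:prune}
For $j\in I$ let $E_j$ be an event on which $j$ is a $(1,\tau)$-leader.
Suppose $P(E_j)\le\delta$ for all $j$ and $\sum_jP(E_j)>2\delta$. For
any $0<\omega<1$ there are a nonempty $J\subset I$ and a number $h_*$
such that $\sum_{j\notin J}P(E_j)\le2\delta$, $F(h_*)\ge\omega\delta$,
and
\[
P(E_j')\ge(1-\omega)P(E_j)\quad(j\in J),\qquad\text{where }
E_j'=E_j\cap\{\ell_j-\tau\ge h_*\}.
\]
\end{lemma}
\begin{proof}
Discard the indices with $P(E_j)=0$. For each remaining $j$, let $h_j$
be an $\omega$-quantile of $\ell_j-\tau$ given $E_j$. Sort these indices
by increasing $h_j$, and let $I_0$ be the shortest initial segment with
$\sum_{j\in I_0}P(E_j)\ge\delta$. This sum is at most $2\delta$. Let $J$
consist of the later indices and put $h_*=\max_{j\in I_0}h_j$. The last
assertion holds because $h_j\ge h_*$ on $J$. The events
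$E_i\cap\{\ell_i-\tau\le h_*\}$, $i\in I_0$, are disjoint and have total
probability at least $\omega\delta$. On each of them
$\max_{j\in J}\ell_j\le h_*$.
\end{proof}

The last lemma is the random sampling device of Clarkson and Shor
(1989).

\begin{lemma}\label{lem:thin}
Let $S_j$, $j\in I$, be events. Suppose that for every subfamily
$I'\subset I$, the probability that $S_j$ holds for a $(1,\tau)$-leader
$j$ of $I'$ is at most $\pi_0$. Then the probability that $S_j$ holds
for some $(K,\tau)$-leader $j$ of $I$ is at most $c_K\pi_0$.
\end{lemma}
\begin{proof}
Form $I'$ by keeping each index with probability $1/K$, independently of
the others and of $\xi$. Given $\xi$, a $(K,\tau)$-leader of $I$ becomes
a $(1,\tau)$-leader of $I'$ with probability at least
$K^{-1}(1-1/K)^{K-1}=1/c_K$. Average over $\xi$ and $I'$ in the two
orders.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}
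\label{sec:pfmain}

\subsection{An inequality for arbitrary families of gains}

\begin{proposition}\label{prop:main}
Let $\Lambda_j$, $j\in I$, be finitely many gains, of orders $k_j$, and
let $\ell_j=\Lambda_j(\xi)-C_j$ for arbitrary constants $C_j$. For
$\tau>0$, $K\ge1$ and $b\ge0$,
\[
P\{\Lambda_j\ge\tau+2k_j+b\text{ for some $(K,\tau)$-leader }j\}
\le c_K(1+15e^{-b/4})e^{-\tau/2}.
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lem:thin} we may take $K=1$. Let $E_j$ be the event that
$j$ is a $(1,\tau)$-leader and $\Lambda_j\ge\tau+2k_j+b$. Put
\[
\delta=e^{-0.98(\tau+b)},\qquad\vartheta=e^{-0.48(\tau+b)},\qquad
\omega=\tfrac12e^{-b/4}.
\]
Lemma \ref{lem:gain} with $\kappa=0.98$ gives
$P(E_j)\le50^{k_j/2}e^{-1.96k_j}\delta\le\delta$. If
$\sum_jP(E_j)\le2\delta$ we are done. Otherwise take $J$, $h_*$ and
$E_j'$ from Lemma \ref{lem:prune}.

\emph{Frequent winners.} Let $J_0$ be the set of $j\in J$ for which
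$\ell_j$ is the strict maximum over $J$ with probability greater than
$\vartheta$. Then $|J_0|\le1/\vartheta$, so
\begin{equation}\label{eq:few}
\sum_{j\notin J}P(E_j)+\sum_{j\in J_0}P(E_j)
\le2\delta+\delta/\vartheta\le3e^{-b/4}e^{-\tau/2}.
\end{equation}
For $j\in J_1=J\setminus J_0$ we have $P(B_{j,h})\le F(h)+\vartheta$ for
every $h$.

\emph{Rare winners.} Fix $0<\eta<\tau$ and let $h$ range over the grid
$h_*+\eta\{0,1,2,\ldots\}$. On $E_j'$ some grid point satisfies
$h-\eta<\ell_j-\tau\le h$. Then $B_{j,h}$ occurs, and $a_0=h+C_j$
satisfies $a_0\ge\Lambda_j-\tau\ge2k_j+b$. For each pair $(j,h)$ with
$j\in J_1$ and $h+C_j\ge2k_j+b$, apply Lemma \ref{lem:decay} with this
$a_0$, with $B=B_{j,h}$ and with $x=\tau-\eta$. Since $G(a_0)=F(h)$, it
gives
\[
P(h-\eta<\ell_j-\tau\le h,\ B_{j,h})
\le e^{-(\tau-\eta)/2}\,\Theta(F(h))\,P(h<\ell_j\le h+\eta,\ B_{j,h}),
\]
where $\Theta(s)=1+e^{-3b/10}(s+\vartheta)^{2/5}/s$. Summing and using
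\eqref{eq:disjoint},
\[
\sum_{j\in J_1}P(E_j')\le e^{-(\tau-\eta)/2}
\sum_h\Theta(F(h))\{F(h+\eta)-F(h)\}.
\]
The distribution function $F$ is log-concave and
$F(h_*)\ge\omega\delta$, so $F$ is uniformly continuous on
$[h_*,\infty)$. As $\eta\to0$ the last sum therefore tends to
$\int_{F(h_*)}^1\Theta$. This integral is at most
\[
1+e^{-3b/10}\Big\{\frac52+\vartheta^{2/5}\log\frac1{\omega\delta}\Big\}
\le1+5.2e^{-b/4},
\]
because, with $x=\tau+b$, the second term in braces is at most
$(0.7+1.23x)e^{-0.192x}<2.7$. Since $1/(1-\omega)\le1+e^{-b/4}$,
\[
\sum_{j\in J_1}P(E_j)\le(1+e^{-b/4})(1+5.2e^{-b/4})e^{-\tau/2}
\le(1+11.4e^{-b/4})e^{-\tau/2}.
\]
Adding \eqref{eq:few} completes the proof.
\end{proof}

\subsection{Application to the posterior}

From now on we rescale so that $\sigma=1$. Then $\tilde y=\mu+\xi$,
where $\mu=X_t\beta_t$ and $\xi$ is standard Gaussian on the
$(n-1)$-dimensional space of centered vectors. Put
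\[
\Lambda_\gamma(\xi)=\tfrac12(\|\xi\|^2-R_\gamma),\qquad
\ell_\gamma=\Lambda_\gamma-\pen(\gamma).
\]
The posterior \eqref{eq:known} is proportional to $e^{\ell_\gamma}$.
Since $R_\gamma=\tilde y^\top(I-X_\gamma A_\gamma^{-1}X_\gamma^\top)
\tilde y\ge0$, we have $\Lambda_\gamma(\xi)\le\|\xi\|^2/2$ and
\begin{equation}\label{eq:ridge}
\nabla\Lambda_\gamma=X_\gamma\tilde\beta_\gamma-\mu,\qquad
\nabla^2\Lambda_\gamma=X_\gamma A_\gamma^{-1}X_\gamma^\top .
\end{equation}
The Hessian has eigenvalues in $[0,1]$. So $\Lambda_\gamma$ is a gain of
order $|\gamma|$. Taking $\beta=\beta_t$ in the definition of $R_t$ also
gives
\begin{equation}\label{eq:truth}
\Lambda_t\ge-\lambda\|\beta_t\|^2/2\ge-B_t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $P_t\xi$. The vector $\xi'=(I-P_t)\xi$ is still standard
Gaussian on its subspace, and $R_t^*=\|\xi'\|^2$. If that subspace is
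trivial, the event in the theorem is empty. Otherwise consider
\[
\Lambda_\gamma'(\xi')=\Lambda_\gamma(\xi)-\tfrac12\|P_t\xi\|^2
=\tfrac12(R_t^*-R_\gamma).
\]
This function is convex and at most $\|\xi'\|^2/2$. Its gradient
$(I-P_t)X_\gamma\tilde\beta_\gamma$ lies in the span of the vectors
$(I-P_t)X_j$, $j\in\gamma\setminus t$. Hence it is a gain of order
$|\gamma\setminus t|$. If $|\sW_\tau|\le K$, then $\hg$ is a
$(K,\tau)$-leader for the scores $\Lambda_\gamma'-\pen(\gamma)$.
Proposition \ref{prop:main} gives the bound conditionally on $P_t\xi$,
and hence unconditionally. Finally $16c_K\le16eK<44K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $Q=(R_t-R_t^*)/2\ge0$, which is a function of $P_t\xi$, and put
$\tau'=\tau-2q-\frac12\log(1/d)-Q$. On the event in the first display,
A2 gives
\[
\tfrac12(R_t^*-R_{\hg})\ge\tau+\pen(\hg)-\pen(t)-Q
\ge\tau'+2q+2(|\hg|-|t|)\ge\tau'+2|\hg\setminus t| .
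\]
If $\tau'>0$, then also $|\sW_{\tau'}|\le K$. The conditional form of
Theorem \ref{thm:main} bounds the conditional probability of the event
by $16c_Ke^{-\tau'/2}$. This bound is trivial if $\tau'\le0$. It remains
to show that $\E e^{Q/2}\le e^{B_t}$.

Use the left singular vectors of $X_t$ with singular values $d_i>0$ as
coordinates. Then $2Q=\sum_is_i(\mu_i+\xi_i)^2$, where
$s_i=\lambda/(\lambda+d_i^2)\le1$. Hence
\[
\E e^{Q/2}=\prod_i(1-s_i/2)^{-1/2}
\exp\Big\{\frac{s_i\mu_i^2}{4-2s_i}\Big\}
\le\exp\Big\{\frac12\sum_is_i(1+\mu_i^2)\Big\}\le e^{B_t},
\]
since $\sum_is_i\le\lambda\tr A_t^{-1}$ and
$\sum_is_i\mu_i^2\le\lambda\sum_i\mu_i^2/d_i^2\le\lambda\|\beta_t\|^2$.

For the second display take $K=1$ and $e^{-\tau}=\alpha/(1-\alpha)$. A
model with posterior probability at least $1-\alpha$ is then the only
member of $\sW_\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:unknown}}\label{sec:pfunknown}

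Put $\nu=n-1$, $d_0=\frac12\log(1/d)$ and $\tau'=\tau-1-d_0-2k-B_t$. If
$\tau'\le0$ the claimed bound exceeds one, so assume $\tau'>0$. Let
$\sM=\{\gamma:|\gamma|=k,\ \psi_\gamma\ge d\}$.

Laurent and Massart (2000, Lemma 1) show that a $\chi^2_\nu$ variable
lies between $\nu-2\sqrt{\nu x}$ and $\nu+2\sqrt{\nu x}+2x$ with
probability at least $1-2e^{-x}$. Lemma \ref{lem:gain} with $\kappa=1/2$
and a union bound give
$P(\max_{\gamma\in\sM}\Lambda_\gamma\ge\tau+3k\log p)\le e^{-\tau/2}$.
So, outside an event of probability at most $3e^{-\tau/2}$,
\begin{equation}\label{eq:good}
\nu-\sqrt{2\nu\tau}\le\|\xi\|^2\le\nu+\sqrt{2\nu\tau}+\tau,\qquad
\max_{\gamma\in\sM}\Lambda_\gamma\le\tau+3k\log p .
\end{equation}
Put $\eta=\sqrt{2\tau/\nu}+(2\tau+6k\log p)/\nu$. Since $T\ge\tau>1$,
the sample size condition gives $\eta T\le6^{-1/2}+1/2<1$.

Suppose that \eqref{eq:good} and the event in the theorem both occur.
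Let $s^2=R_{\hg}/\nu=(\|\xi\|^2-2\Lambda_{\hg})/\nu$, so that
$s^2\ge1-\eta$. By \eqref{eq:unknown} and $\log x\le x-1$, every
$\gamma\notin\sW_\tau$ satisfies
\begin{equation}\label{eq:linear}
\Lambda_{\hg}-\Lambda_\gamma\ge s^2\{\tau+\pen(\hg)-\pen(\gamma)\}.
\end{equation}
For $\gamma=t$ we have $\pen(\hg)-\pen(t)\ge-d_0$. With \eqref{eq:truth}
this gives
\[
\Lambda_{\hg}\ge(1-\eta)(\tau-d_0)-B_t\ge\tau'+2k .
\]
In particular $\Lambda_{\hg}>0$, so $s^2\le1+\eta$. For
$\gamma\in\sM\setminus\sW_\tau$ we have
$|\pen(\hg)-\pen(\gamma)|\le d_0$, and \eqref{eq:linear} gives
$\ell_{\hg}-\ell_\gamma\ge\tau-\eta T\ge\tau'$. Thus $\hg$ is a
$(K,\tau')$-leader of $(\ell_\gamma)_{\gamma\in\sM}$. By Proposition
\ref{prop:main}, the required probability is at most
$16c_Ke^{-\tau'/2}+3e^{-\tau/2}$. The result follows from
$16\sqrt e+3<30$.\qed

\section{Proof of Theorem \ref{thm:est}}\label{sec:pfest}

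Write $\theta_\gamma=\nabla\Lambda_\gamma(\xi)$ and
$s_\gamma=\tau+|\gamma|+1$, and let
\[
S_\gamma=\{\|\theta_\gamma\|^2\ge512s_\gamma,\ \
\Lambda_\gamma\ge-\|\theta_\gamma\|^2/4\}.
\]
Since $\ell_{\hg}\ge\ell_t$, \eqref{eq:truth} gives
$\Lambda_{\hg}\ge-\{B_t+\pen(t)-\pen(\hg)\}$. By \eqref{eq:ridge}, the
event in the theorem therefore implies $S_{\hg}$. By Lemma
\ref{lem:thin} it suffices to fix a family of models and show that
$\sum_\gamma P(E_\gamma)\le40e^{-\tau/7}$. Here $E_\gamma$ is the event
that $\gamma$ is a $(1,\tau)$-leader of the family and $S_\gamma$ holds.

Let $U$ be the subspace of $\Lambda_\gamma$, of dimension
$m\le s_\gamma$, and let $z=P_U\xi$. The event $S_\gamma$ depends only
on $z$. On it, \eqref{eq:grad} gives $\|z\|\ge\|\theta_\gamma\|/4$, so
$\|z\|^2\ge32s_\gamma$. Hence
$P(E_\gamma)\le2^{m/2}e^{-8s_\gamma}\le e^{-\tau}$. We may assume
$\sum_\gamma P(E_\gamma)>2e^{-\tau}$, and we apply Lemma \ref{lem:prune}
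with $\delta=e^{-\tau}$ and $\omega=1/2$.

Let $h$ range over the grid $h_*+(\tau/10)\{0,1,2,\ldots\}$, and let
$\gamma\in J$. On $E_\gamma'$ there is a grid point for which
$B_{\gamma,h}$ occurs and $h+0.9\tau<\ell_\gamma\le h+\tau$. We claim
that
\begin{equation}\label{eq:move}
P(S_\gamma,\ h+0.9\tau<\ell_\gamma\le h+\tau,\ B_{\gamma,h})
\le e^{-\tau/7}P(h<\ell_\gamma\le h+1.9\tau,\ B_{\gamma,h}).
\end{equation}

Apply Lemma \ref{lem:V} with $B=B_{\gamma,h}$. Here
$v\le\tau+\log2\le s_\gamma$, so $\|z_0\|^2\le2s_\gamma$. Write
$z=z_0+\rho e$. On $S_\gamma$ we then have $\rho\ge3\|z\|/4$, and hence
$\rho^2\ge18s_\gamma$ and $\|\theta_\gamma\|\le16\rho/3$. Map $z$ to
$z'=z_0+\rho'e$, where $\rho'^2=\rho^2-\tau/3$. This map is injective.
Also $\rho'\ge0.99\rho$, so $\rho-\rho'\le\tau/(5.97\rho)$. The Hessian
bound after \eqref{eq:ridge} gives
\[
|\Lambda_\gamma(z')-\Lambda_\gamma(z)|
\le\|\theta_\gamma\|(\rho-\rho')+\tfrac12(\rho-\rho')^2<0.9\tau .
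\]
Thus the map sends the set of $z$ on the left of \eqref{eq:move} into
the set on the right. By Lemma \ref{lem:V}(iii),
$e^{-V(z)}\le e^{-\tau/6}e^{-V(z')}$. The volume elements satisfy
$dz=(\rho/\rho')^{m-2}dz'$, and since $\rho'^2\ge17m$,
\[
(\rho/\rho')^{m-2}\le\{1+\tau/(3\rho'^2)\}^{m/2}\le e^{\tau/102}.
\]
As $1/6-1/102>1/7$, Lemma \ref{lem:V}(i) gives \eqref{eq:move}.

Summing \eqref{eq:move} and using \eqref{eq:disjoint},
\[
\sum_{\gamma\in J}P(E_\gamma')
\le e^{-\tau/7}\sum_h\{F(h+1.9\tau)-F(h)\}\le19e^{-\tau/7}.
\]
Hence
$\sum_\gamma P(E_\gamma)\le2e^{-\tau}+38e^{-\tau/7}\le40e^{-\tau/7}$.\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:pfsharp}

The proof reduces the posterior to the random energy model of Derrida
(1981). The limiting weights have the Poisson--Dirichlet law of index
$1/2$ (Pitman and Yor, 1997). Write $\xi_j=e_j^\top\xi$, and write
$f(\gamma)$ for the posterior \eqref{eq:known}.

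\subsection{Models of size other than one}

We have $\Lambda_\emptyset=-n/2-\sqrt n\,\xi_1$ and
$\pen(t)=O(\log p)$. By \eqref{eq:truth}, $f(\emptyset)/f(t)\to0$ in
probability.

Let $|\gamma|=k\ge2$ and list its columns in increasing order. Each
column after the first has a component of length $r$ orthogonal to the
earlier ones. Hence $\det A_\gamma\ge(n+\lambda)r^{2(k-1)}$, and
$\pen(\gamma)-\pen(t)\ge5(k-1)\log p$ for large $p$. By Lemma
\ref{lem:gain} and \eqref{eq:truth},
\[
\E\Big\{\sum_{|\gamma|\ge2}\frac{f(\gamma)}{f(t)}\Big\}^{1/2}
\le e^{\lambda/4}\sum_{k\ge2}(\sqrt2\,p)^kp^{-5(k-1)/2}\to0 .
\]

\subsection{Models of size one}

These models have equal penalties. Replacing $R_{\{j\}}$ by
$R_{\{j\}}^*$ changes it by at most $\lambda\|\tilde y\|^2/n=o_P(1)$.
So $\Lambda_t=\xi_1^2/2+o_P(1)$ and, uniformly in $j\ge2$,
\begin{align*}
\Lambda_{\{j\}}
&=\tfrac12\big(\sqrt{1-\zeta^2}\,\xi_1+\zeta\xi_j\big)^2
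+r\big(\sqrt{1-\zeta^2}\,\xi_j-\zeta\xi_1\big)-\tfrac12r^2+o_P(1)\\
&=\tfrac12\xi_1^2+r(\xi_j-a)+\tfrac12r+o_P(1).
\end{align*}
Here we used $\max_j|\xi_j|=O_P(\sqrt{\log p})$ and
$\zeta^2=O(\log p/p)$. Thus, uniformly in $j\ge2$,
\[
f(\{j\})/f(t)=e^{r/2+o_P(1)}Z_j,\qquad Z_j=e^{r(\xi_j-a)}.
\]

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson
process. Any fixed number of the largest values of $a(\xi_j-a)$ converge
jointly in law to $-\log\Gamma_1,-\log\Gamma_2,\ldots$ (Leadbetter,
Lindgren and Rootz\'en, 1983). Since $r/a\to2$, the largest $Z_j$
converge jointly to $\Gamma_1^{-2},\Gamma_2^{-2},\ldots$. As
$r\to\infty$, this proves the first two assertions. It also gives
\[
P(|\sW_\tau|\le K)\to P(\Gamma_1/\Gamma_{K+1}\le e^{-\tau/2})
=1-(1-e^{-\tau/2})^K,
\]
because $\Gamma_1/\Gamma_{K+1}$ has the Beta$(1,K)$ distribution.

For the last assertion we must control the small $Z_j$. Let $\phi$ be
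the standard normal density. For $M>0$, Mills' inequality gives
\[
\E\sum_{j\ge2}Z_j1\{a(\xi_j-a)\le-M\}
\le p\,e^{r^2/2-ra}\,\Phi(a-r-M/a)
\le\frac{p\,\phi(a)}{a-1}e^{-M(a-1)/a}\to e^{-M}.
\]
Letting $M\to\infty$ shows that $f(\hg)$ converges in law to
$\Gamma_1^{-2}/S$, where $S=\sum_i\Gamma_i^{-2}$.

The points $\Gamma_i^{-2}$ form a Poisson process with mean $x^{-1/2}$
on $(x,\infty)$. Hence $\E e^{-sS}=e^{-\sqrt{\pi s}}$ and
\[
\E S^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-\sqrt{\pi s}}\,ds=2/\pi .
\]
For $x=(1-\alpha)/\alpha>1$, at most one point is at least $x$ times the
sum of the others. By the Mecke formula, the expected number of such
points is $\E(xS)^{-1/2}=(2/\pi)x^{-1/2}$. This is therefore
$P(\Gamma_1^{-2}/S\ge1-\alpha)$. It is continuous in $\alpha$, so the
stated limit follows.\qed

\end{document}
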